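# Circular modal regression with unrestricted concentration and peakedness

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Ameijeiras-Alonso and Gijbels (2026) proved asymptotic normality of local polynomial estimators for a circular response with a two-piece conditional density. They assume a known density family, known constant peakedness and a smooth concentration. We obtain asymptotic normality for a smooth modal direction when the concentration and both peakedness parameters are unknown, merely measurable functions of the covariates, with values in a compact set. The base density and weight function may be unknown, provided they are analytic and the mode has nonzero curvature. If the concentration is also smooth, the limit is joint. For the generalized Batschelet family with parameters in a compact box, we determine the exact cost of this freedom. The variance for the modal direction is multiplied by a factor of order $(\log n/\log\log\log n)^3$, and a local minimax bound shows that both this factor and its explicit constant are optimal.

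**KEYWORDS**

directional statistics, incidental parameters, local polynomial estimation, minimax bound, modal direction regression

## 1 | INTRODUCTION

When the response is an angle, its most likely value is often the summary of interest. Around this value the distribution can be asymmetric, and its shape can change with the covariates. The flight orientations of migratory birds analyzed by Ameijeiras-Alonso and Gijbels (2026) are an example: they are skewed, and their spread depends on altitude and wind.

These authors fit a two-piece circular density by local likelihood. Their Theorem 1 gives the asymptotic normality of the estimated modal direction and concentration. It requires both functions to be smooth, and it takes the base density, the weight function and two constant peakedness parameters as known. Peakedness that depends on the covariate is raised as a problem in their Section 7.

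Our first aim is to prove asymptotic normality without these restrictions. In Theorem 1, the peakedness may be any measurable function, within a compact range, of $d$ linear or circular covariates. So may the concentration, unless it is itself to be estimated. The estimator uses no link function for the angle, and it depends on the density family only through a frequency cut-off.

Our second aim is to find out what this generality costs. For the generalized Batschelet family, Theorem 2 shows that the asymptotic covariance of our modal direction estimator is locally minimax, constant included. If the modal direction has Hölder smoothness $s$ and the other three parameters vary freely in a compact box, the pointwise minimax rate is

$$
\left\{\frac1n\left(\frac{\log n}{\log\log\log n}\right)^{3}\right\}^{s/(2s+d)}.
$$

Section 2 gives the model and earlier work. The estimators are defined in Section 3 and the results are stated in Section 4. Sections 5 and 6 discuss their use and their limits. All proofs are in the Appendix.

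## 2 | REGRESSION FOR CIRCULAR RESPONSE

Let $f_c$ be an even unimodal circular density with concentration $c$, and let $w$ be odd and $2\pi$-periodic. The two-piece density of Ameijeiras-Alonso et al. (2022), with mode zero and shape $\nu=(c,p_L,p_R)$, is

$$
g_\nu(\phi)=\frac1{C_\nu}\begin{cases}f_c(\phi+p_Lw(\phi)),&-\pi\le\phi<0,\\ f_c(\phi+p_Rw(\phi)),&0\le\phi<\pi.\end{cases}\tag{1}
$$

The *generalized Batschelet* family has $f_c(\phi)\propto e^{c\cos\phi}$ and $w=\sin$.

We observe independent copies $(\Delta_i,\Phi_i)$, $i\le n$, of $(\Delta,\Phi)$. The covariate $\Delta$ has density $g_\Delta$ on a product of $d$ intervals or circles, and

$$
\Phi=m(\Delta)+\varepsilon\pmod{2\pi},\qquad \varepsilon\mid\Delta=\delta\ \text{ has density }g(\cdot\mid\delta).\tag{2}
$$

The leading case is $g(\cdot\mid\delta)=g_{\nu(\delta)}$, with $\nu(\cdot)$ unknown and measurable.

### 2.1 | Likelihood-based regression

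Aerts and Claeskens (1997) developed local polynomial likelihood for several parameter functions. Skewed families on the line were treated by Ma and Hart (2007) and Gijbels et al. (2021). These methods estimate every parameter that varies with the covariate, and so need each of them to be smooth. The higher-order orthogonal equations of Bonhomme et al. (2024) tolerate slow nuisance estimators, but still need a polynomial rate. Our shapes $\nu(\Delta_i)$ are instead unrestricted incidental parameters, closer to the setting of Kiefer and Wolfowitz (1956).

### 2.2 | Nonparametric regression

Kernel estimation of a mode goes back to Parzen (1962). For conditional modes, Chen et al. (2016) obtain the pointwise rate $n^{-2/(d+7)}$ under a smooth joint density, and Alonso-Pena and Crujeiras (2023) give the circular counterpart. Kemp and Santos Silva (2012) allow heterogeneous errors in linear modal regression. These results need the density to be smooth across its mode, and they lose a power of $n$ relative to mean regression. In the generalized Batschelet family, the curvature jumps at the mode whenever $p_L\ne p_R$.

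Frequency truncation is known to reduce such losses to logarithms for analytic densities (Ibragimov & Khas'minskii, 1983). For normal mixtures, Kim (2014) obtains a matching lower bound by perturbing the mixing distribution. We borrow both ideas. Here, however, the density is only piecewise analytic and the target is the point where the pieces meet. To our knowledge, neither the limit law nor the optimal rate was known for this problem.

## 3 | SEMIPARAMETRIC REGRESSION WITH UNRESTRICTED SHAPE

For a circular density $g$, expand its two halves in cosines:

$$
G_\pm(x)=g(\pm x)=\sum_{j\ge0}G_{\pm,j}\cos jx,\qquad 0\le x\le\pi.\tag{3}
$$

In (1), each half extends to an even periodic function that is as smooth as $f_c$ and $w$. The series (3) therefore converge quickly, even when the Fourier series of $g$ does not. We use estimating functions that are exactly unbiased when both halves are cosine polynomials of degree $N$.

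For $x\in[0,\pi]$, let

$$
\begin{aligned}
D(x)&=\frac2\pi\Big(\frac12+\sum_{j=1}^N\cos jx\Big),\\
E(x)&=\frac{2N^2}{\pi}\sum_{j>N}\frac{\cos jx}{j^2}+\alpha\cos\{(N+1)x\}+\alpha'\cos\{(N+2)x\},
\end{aligned}
$$

where $\alpha,\alpha'$ are determined by $E(0)=D(0)$ and $E(\pi)=D(\pi)$. For $u=(u_-,u_+)\in\mathbb R^2$, define on the circle

$$
\psi_u(\pm x)=\pm\Big\{\frac{u_-+u_+}{2}D(x)-u_\pm E(x)\Big\},\qquad \chi(\pm x)=\frac{D(x)+3E(x)}2 .
$$

The antimode also carries information about $m$. For $\omega=(\omega^0,\omega^\pi)\in\mathbb R^4$, we therefore put

$$
\Psi_\omega(\phi)=\psi_{\omega^0}(\phi)+\psi_{\omega^\pi}(\phi-\pi).
$$

The functions to be estimated are

$$
\eta_1=m,\qquad \eta_2(\delta)=\log\frac{g(0\mid\delta)}{g(\pi\mid\delta)}.
$$

In (1), $\eta_2=\log\{f_c(0)/f_c(\pi)\}$ does not involve the peakedness. It is strictly increasing in $c$ under Condition (C2) of Ameijeiras-Alonso and Gijbels (2026), and it equals $2c$ in the generalized Batschelet family.

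Fix a point $\delta_0$, a bandwidth $h$ and a kernel $L$ on $W=[-1,1]^d$. Write $n_h=nh^d$, $\delta_v=\delta_0+hv$ and $v_i=(\Delta_i-\delta_0)/h$, with circular differences reduced to $[-\pi,\pi)$. Let $Z_r(v)$ be the vector of monomials of degree at most $\mathfrak p_r$, starting with $1$, and put $Z_{ri}=Z_r(v_i)$. The estimators are computed in three steps.

1. *Pilots.* Among the observations with $v_i\in W$, let $\tilde g(\phi)$ be the proportion of responses in the closed arc of length $n_h^{-1/4}$ centered at $\phi$, divided by that length. Let $\tilde m$ maximize $\tilde g$. For $\theta\in\{0,\pi\}$, set
$$
\hat\omega^\theta_\pm=2N^2\Big\{1-\frac{\tilde g(\tilde m+\theta\pm1/N)}{\tilde g(\tilde m+\theta)}\Big\},\qquad \tilde\eta_2=\log\frac{\tilde g(\tilde m)}{\tilde g(\tilde m+\pi)}.
$$

2. *Modal direction.* Let $\hat\beta_1$ be the solution, within distance $N^{-5}$ of $(\tilde m,0,\dots,0)^\top$, of
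$$
\sum_iL(v_i)Z_{1i}\Psi_{\hat\omega}(\Phi_i-Z_{1i}^\top b)=0.\tag{4}
$$
Its first entry is $\hat m(\delta_0)$. Put $\hat\varepsilon_i=\Phi_i-Z_{1i}^\top\hat\beta_1$.

3. *Concentration.* Let $\hat\beta_2$ be the solution, within distance $N^{-5}$ of $(\tilde\eta_2,0,\dots,0)^\top$, of
$$
\sum_iL(v_i)Z_{2i}\big\{\chi(\hat\varepsilon_i)-e^{Z_{2i}^\top b}\chi(\hat\varepsilon_i-\pi)\big\}=0.\tag{5}
$$

Under the conditions of Theorem 1, the relevant solutions exist and are unique with probability tending to one. Otherwise they are defined arbitrarily. The sandwich covariance for $\hat\beta_1$ is $\hat V=\hat A^{-1}\hat\Sigma\hat A^{-1}$, where

$$
\hat A=\sum_iL(v_i)Z_{1i}Z_{1i}^\top\Psi'_{\hat\omega}(\hat\varepsilon_i),\qquad
\hat\Sigma=\sum_iL^2(v_i)Z_{1i}Z_{1i}^\top\Psi^2_{\hat\omega}(\hat\varepsilon_i).
$$

Right derivatives are used at $0$ and $\pi$.

## 4 | THEORETICAL RESULTS

For $\theta\in\{0,\pi\}$, the one-sided curvatures of a density $g$ are recorded in

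$$
a^\theta(g)=\big(-g''(\theta-),-g''(\theta+)\big),\qquad \omega^\theta(g)=a^\theta(g)/g(\theta).
$$

We write $a(g)=(a^0(g),a^\pi(g))$ and $\omega(g)=(\omega^0(g),\omega^\pi(g))$. Define

$$
\begin{aligned}
q(u,a)&=\frac{(u_-+u_+)(a_-+a_+)}{\pi}+\frac{2(u_-a_-+u_+a_+)}{3\pi},\\
\mathcal J(g)&=\sum_{\theta\in\{0,\pi\}}\frac{q(a^\theta(g),a^\theta(g))}{g(\theta)}.
\end{aligned}
$$

The quantity $\mathcal J/N^3$ will take the place of the Fisher information. Let $\Omega(g)$ be the symmetric $2\times2$ matrix with entries

$$
\Omega_{11}=\frac1{\mathcal J},\qquad
\Omega_{12}=\frac{(\omega^0_--\omega^0_+)-(\omega^\pi_--\omega^\pi_+)}{\pi\mathcal J},\qquad
\Omega_{22}=\frac4\pi\Big\{\frac1{g(0)}+\frac1{g(\pi)}\Big\}.
$$

The kernel enters through

$$
U_r=\int Z_rZ_r^\top L,\qquad \Gamma_{rr'}=\frac{1}{g_\Delta(\delta_0)}\,U_r^{-1}\Big(\int Z_rZ_{r'}^\top L^2\Big)U_{r'}^{-1}.
$$

The centerings, approximation errors and scales are

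$$
\beta_r=U_r^{-1}\int Z_r(v)L(v)\eta_r(\delta_v)\,dv,\qquad R_r(v)=\eta_r(\delta_v)-Z_r(v)^\top\beta_r,
$$

$$
\rho_1=(N^3/n_h)^{1/2},\qquad \rho_2=(N/n_h)^{1/2}.
$$

Modal directions and their estimates are represented by real numbers within $\pi$ of $m(\delta_0)$.

The functions $m$ and $g(\cdot\mid\cdot)$ **may depend on $n$**, so the results hold uniformly over classes. The constants $C_0,\gamma>0$ and the sequence $(\tau_k)$ below are fixed.

### 4.1 | Regularity conditions on the conditional density

For every $\delta$, the density $g=g(\cdot\mid\delta)$ satisfies the following.

A1. The expansions (3) hold on $[0,\pi]$, with $\sum_jj^5|G_{\pm,j}|\le C_0$ and $\sum_{j>k}|G_{\pm,j}|\le\tau_k$ for $k\ge16$.

A2. $1/C_0\le g(\pi)\le g(\phi)\le g(0)-\phi^2/C_0$ for $|\phi|\le\pi$.

### 4.2 | Assumptions on the design and the smoothing parameters

B1. The point $\delta_0$ is interior, $g_\Delta$ is continuous and positive at $\delta_0$, and $L$ is a bounded probability density on $W$.

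B2. $h\to0$ and $n_h\ge n^\gamma$.

B3. $N\to\infty$, $\log N=o(\log n)$ and $\tau_N=O(n_h^{-1/2})$.

### 4.3 | Assumptions for the local fit

C1($r$). $\sup_{v\in W}|\eta_r(\delta_v)-\eta_r(\delta_0)|=O(n^{-\gamma})$ and $\sup_W|R_r|=O(\rho_r)$.

C2. For a fixed density $g_0$ satisfying A1–A2, $\int_W\|g(\cdot\mid\delta_v)-g_0\|_{L^1}\,dv\to0$.

Under B2–B3, Condition C1($r$) holds for some $\gamma>0$ if $\eta_r$ has bounded Hölder norm of order $s>0$ near $\delta_0$, $\mathfrak p_r\ge\lceil s\rceil-1$ and $h^s=O(\rho_r)$.

Condition C2 asks for no smoothness. For a fixed measurable conditional density it holds at almost every $\delta_0$, with $g_0=g(\cdot\mid\delta_0)$, by Lebesgue's differentiation theorem.

**Proposition 1.** *(a) Let $f_c(\phi)$ be positive, jointly real-analytic in $(c,\phi)$ and strictly decreasing on $[0,\pi]$, with $f_c''(0)<0$. Let $w$ be real-analytic. Let $\mathcal V$ be a compact set of shapes for which $1+p_Lw'$ and $1+p_Rw'$ are positive on $[0,\pi)$. Then A1–A2 hold for all $g_\nu$, $\nu\in\mathcal V$, with $\tau_k=Ce^{-k/C}$.*

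*(b) For the generalized Batschelet family and compact $\mathcal V\subset(0,\infty)\times(-1,1]^2$, they hold with $\tau_k=C(e/\log k)^k$.*

In case (b), under B2, Condition B3 is met by

$$
N_*=\min\{k\ge16:(e^{-1}\log k)^k\ge n_h^{1/2}\}\sim\frac{\log n_h}{2\log\log\log n}.\tag{6}
$$

**Theorem 1.** *Assume A1–A2, B1–B3 and C1(1).*

*(a) We have $\hat\beta_1-\beta_1=O_P(\rho_1)$. If $\sup_W|R_1|=o(\rho_1)$, then $\hat V^{-1/2}(\hat\beta_1-\beta_1)\xrightarrow{D}\mathcal N(0,I)$.*

*(b) If C2 holds, then*

$$
\sqrt{\frac{nh^d}{N^3}}\,(\hat\beta_1-\beta_1)\xrightarrow{D}\mathcal N\big(0,\Gamma_{11}/\mathcal J(g_0)\big).
$$

*(c) If C2 and C1(2) hold, then, with $\Omega=\Omega(g_0)$,*

$$
\begin{pmatrix}\rho_1^{-1}(\hat\beta_1-\beta_1)\\ \rho_2^{-1}(\hat\beta_2-\beta_2)\end{pmatrix}
\xrightarrow{D}\mathcal N\left(0,\begin{pmatrix}\Omega_{11}\Gamma_{11}&\Omega_{12}\Gamma_{12}\\ \Omega_{12}\Gamma_{21}&\Omega_{22}\Gamma_{22}\end{pmatrix}\right).
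$$

*Remark 1.* The centering carries the usual local polynomial bias. Let $d=1$, and let $\eta_r$ be fixed with $\mathfrak p_r+1$ continuous derivatives. Taylor's formula gives

$$
\beta_r-\Big(\frac{h^k\eta_r^{(k)}(\delta_0)}{k!}\Big)_{k\le\mathfrak p_r}
=h^{\mathfrak p_r+1}\Big\{\frac{\eta_r^{(\mathfrak p_r+1)}(\delta_0)}{(\mathfrak p_r+1)!}\,U_r^{-1}\!\int v^{\mathfrak p_r+1}Z_rL+o(1)\Big\}.
$$

For a linear covariate and odd $\mathfrak p_r-k$, this is the bias in Theorem 1 of Ameijeiras-Alonso and Gijbels (2026). The unknown shape adds no bias term.

*Remark 2.* In the generalized Batschelet family,

$$
\omega^0=c\big((1+p_L)^2,(1+p_R)^2\big),\qquad \omega^\pi=-c\big((1-p_R)^2,(1-p_L)^2\big).
$$

Hence $\Omega_{12}=4c(p_L-p_R)/(\pi\mathcal J)$. At the von Mises density, $\mathcal J=16c^2\cosh(c)/\{3\pi^2\mathcal I_0(c)\}$, where $\mathcal I_0$ is the modified Bessel function.

We next show that part (b) cannot be improved. For the rest of this section, the family is the generalized Batschelet one, $N=N_*$, and $\mathcal V\subset(0,\infty)\times(-1,1]^2$ is a compact box with nonempty interior. The box may be arbitrarily small.

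Fix $\nu_0\in\mathcal V$, $s>0$ and a function $m_0$ satisfying C1(1). Let $\mathcal U_n(M)$ consist of the pairs $(m,\nu)$ such that:

- $m(\delta)=m_0(\delta)+\rho_1\zeta((\delta-\delta_0)/h)$, where $\zeta$ is smooth, is supported in $W$, and has Hölder norm of order $s$ at most $M$;
- $\nu$ is measurable, takes values in $\mathcal V$, and equals $\nu_0$ outside a set of Lebesgue measure at most $h^d/N$.

On $\mathcal U_n(M)$, directions are represented within $\pi$ of $m_0(\delta_0)$.

**Theorem 2.** *Assume B1–B2. Let $\ell\ge0$ be bounded, continuous and symmetric, with convex sublevel sets, and let $Y\sim\mathcal N(0,\Gamma_{11}/\mathcal J(g_{\nu_0}))$. Every sequence of estimators $\tilde\beta$ satisfies*

$$
\lim_{M\to\infty}\liminf_{n\to\infty}\sup_{\mathcal U_n(M)}\mathbb E\,\ell\big(\rho_1^{-1}(\tilde\beta-\beta_1)\big)\ge\mathbb E\,\ell(Y).
$$

*For $\tilde\beta=\hat\beta_1$, the supremum converges to $\mathbb E\,\ell(Y)$ for every $M$.*

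For $s,B>0$, let $\mathcal H(s,B)$ contain the pairs $(m,\nu)$ in which $\nu$ is any measurable map into $\mathcal V$, and a real representative of $m-m(\delta_0)$ has Hölder norm of order $s$ at most $B$ on a fixed cube around $\delta_0$. Write $\operatorname{dist}$ for arc distance.

**Corollary 1.** *Assume B1, and put $r_n=\{n^{-1}(\log n/\log\log\log n)^3\}^{s/(2s+d)}$. With $h=r_n^{1/s}$ and $\mathfrak p_1\ge\lceil s\rceil-1$,*

$$
\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{\mathcal H(s,B)}\mathbb P\{\operatorname{dist}(\hat m(\delta_0),m(\delta_0))>Mr_n\}=0.
$$

*Conversely, there is $\kappa>0$ such that, with the infimum over all estimators,*

$$
\liminf_{n\to\infty}\inf_{\check m}\sup_{\mathcal H(s,B)}\mathbb P\{\operatorname{dist}(\check m,m(\delta_0))>\kappa r_n\}>0.
$$

## 5 | PRACTICAL CONSIDERATIONS

### 5.1 | Regarding the frequency cut-off

The choice (6) does not depend on $\mathcal V$. If $f_c$ and $w$ are unknown, $N=\lceil\log n\,\log\log n\rceil$ satisfies B3 for every family in Proposition 1(a). A single estimator is thus asymptotically normal in all these families.

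No infinite series has to be evaluated, because

$$
\sum_{j\ge1}\frac{\cos jx}{j^2}=\frac{\pi^2}6-\frac{\pi x}2+\frac{x^2}4,\qquad 0\le x\le\pi.\tag{7}
$$

### 5.2 | Regarding confidence intervals

Assume A1–A2 and B1–B3. Let $m$ range over a Hölder ball of order $s$, and take $\mathfrak p_1\ge\lceil s\rceil-1$ and $h^s=o(\rho_1)$. By Theorem 1(a), the arc $\hat m(\delta_0)\pm z\hat V_{11}^{1/2}$, with $z$ the usual normal quantile, has asymptotically nominal coverage. This holds uniformly over the ball and over all conditional densities satisfying A1–A2, since part (a) does not use C2.

## 6 | DISCUSSION

The modal direction can be estimated without modeling how the shape of the density depends on the covariates. In the generalized Batschelet family the cost is the factor $N_*^3$. The same cut-off governs both bounds: cosine coefficients beyond $N_*$ are negligible, while mixtures of shapes can reproduce the required perturbations up to frequency $(1-o(1))N_*$.

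The results have three limitations. First, the cost is a worst-case one. With known peakedness and smooth concentration, local likelihood has the smaller variance. Second, optimality is proved only for the modal direction, in the generalized Batschelet family with all three shape parameters unrestricted. We do not claim it for $\hat\beta_2$, or for the submodel with smooth concentration. Third, $N_*$ grows very slowly, so the limiting constants may be a poor guide at moderate sample sizes. We have not studied finite-sample performance.

## APPENDIX A. AUXILIARY RESULTS

The constant $C$ does not depend on $n$ or $N$ and may change from line to line. For a signed measure, $\|\cdot\|$ is the total variation norm. The unit mass at $y$ is written $[y]$.

**Lemma 1.** *The following hold uniformly over bounded $u$ and densities $g$ satisfying A1.*

*(i) The functions $\psi_u$ and $\chi$ are continuous on the circle and bounded by $C\min(N,1/|\phi|)$. Off $\{0,\pi\}$, their first and second derivatives are bounded by $CN^2$ and $CN^3$.*

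*(ii) $\int\psi_u=0$, $\int\psi_ug=O(\tau_N)$ and $\int\chi g=g(0)+O(\tau_N)$.*

*(iii) $\int\psi_u'g=q(u,a^0(g))/N+O(N^{-2})$ and $\int\chi'g=O(N^{-2})$.*

*(iv) For $F$ with bounded Lipschitz and supremum norms, up to errors $O(\log N)$,*

$$
\int\psi_u^2F=Nq(u,u)F(0),\quad \int\chi^2F=\frac{4N}\pi F(0),\quad \int\psi_u\chi F=\frac{N(u_--u_+)}\pi F(0).
$$

*The product of one of these functions with the rotation by $\pi$ of another, or of itself, has $L^1$ norm $O(\log N)$.*

Rotation by $\pi$ preserves A1, so the lemma applies at the antimode as well.

*Proof.* Let $E_0$ be the series part of $E$. Summation by parts gives $|D(x)|+|E_0(x)|\le C\min(N,1/x)$. Also $D(0)-E_0(0)=O(1)$, so $\alpha,\alpha'=O(1)$. By (7), $E_0''=N^2D$ on $(0,\pi)$. The partial sums of $\sum_j j^{-1}\sin jx$ are uniformly bounded, so $E_0'=O(N^2)$. Finally, $\psi_u(x)-\psi_u(-x)=(u_-+u_+)(D-E)(x)$ vanishes at $0$ and $\pi$. This proves (i).

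The cosine coefficients of $E$ are bounded and vanish for $j\le N$. Therefore

$$
\int_0^\pi DG_\pm=\sum_{j\le N}G_{\pm,j}=g(0)+O(\tau_N),\qquad \int_0^\pi EG_\pm=O(\tau_N),
$$

with no error for a constant function. This gives (ii).

By repeated integration by parts, the $j$th cosine coefficient of $-G_\pm'$ on $[0,\pi]$ is

$$
-\frac{2}{\pi j^2}\{a^0_\pm-(-1)^ja^\pi_\mp\}+O(j^{-4}),\qquad j\ge1.\tag{8}
$$

The sum of all its coefficients is $-G'_\pm(0)=0$. Summing (8) over $j>N$, where the alternating terms contribute $O(N^{-2})$, we obtain

$$
\int_0^\pi D\,(-G_\pm')=\frac{2a^0_\pm}{\pi N}+O(N^{-2}),\qquad
\int_0^\pi E\,(-G_\pm')=-\frac{2a^0_\pm}{3\pi N}+O(N^{-2}).
$$

Now $-g'(\pm x)=\pm\{-G'_\pm(x)\}$. Integration by parts on the circle yields (iii).

Parseval's identity gives

$$
\int_0^\pi D^2=\frac{2N}\pi+O(1),\qquad \int_0^\pi E^2=\frac{2N}{3\pi}+O(1),\qquad \int_0^\pi DE=0.
$$

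This proves the three formulas in (iv) for constant $F$. The rest follows from (i), because $\int\min(N,1/|\phi|)^2|\phi|\,d\phi$ and $\int\min(N,1/|\phi|)\,d\phi$ are $O(\log N)$. ∎

The next two lemmas concern the generalized Batschelet family and a box $\mathcal V=I_c\times I_L\times I_R$ as in Theorem 2.

**Lemma 2.** *Let $H$ be continuous on the circle with $|H|\le1$, and let both its halves be cosine polynomials of degree at most $N$. For large $N$, there is a finitely supported signed measure $\lambda$ on $\mathcal V$ such that*

$$
\|\lambda\|\le(C\log N)^N,\qquad \Big\|H-\int g_\nu\,d\lambda(\nu)\Big\|_\infty\le C^N(\log N)^{-2N}.
$$

*Proof.* The normalizing constants are bounded above and below on $\mathcal V$. We may therefore replace $g_\nu$ by its unnormalized version $g^*_\nu$, whose halves are $\exp\{c\cos(x+p\sin x)\}$ with $p=p_L$ or $p_R$.

*Step 1: extracting Taylor coefficients.* For a fixed nondegenerate compact interval $I$ and $0\le k\le M$, there is a signed measure $\mu_{k,M}$ on $M+1$ equispaced nodes spanning $I$ such that

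$$
\|\mu_{k,M}\|\le C^M,\qquad \int y^l\,d\mu_{k,M}(y)=\mathbb I(l=k),\quad 0\le l\le M.
$$

Give each node the coefficient of $y^k$ in its Lagrange polynomial. The numerator of that polynomial has coefficients of total absolute size at most $(1+\max_I|y|)^M$. Its denominator is at least $(|I|/M)^MM!\,2^{-M}\ge(|I|/2e)^M$ in absolute value. This gives the norm bound.

*Step 2: mixing over the concentration.* Put $j=\lceil N/\log N\rceil$, so that $(j+1)!\le C^N$. For $l\le j+1$ and $|y|\le1$, Step 1 on $I_c$ and Taylor's formula give

$$
l!\int e^{cy}\,d\mu_{l,N}(c)=y^l+O(C^N/N!).
$$

The coefficients of the $l$th Chebyshev polynomial have total absolute size at most $3^l$. Hence, for $l\le j+1$, there are measures $\sigma_l$ on $I_c$ with

$$
\|\sigma_l\|\le C^N,\qquad \sup_{t\in\mathbb R}\Big|\int e^{c\cos t}\,d\sigma_l(c)-\cos lt\Big|\le C^N/N!.\tag{9}
$$

*Step 3: mixing over one peakedness parameter.* Write $z=e^{ix}$ and $\xi=i\sin x$, so that $\cos\{l(x+p\sin x)\}=\operatorname{Re}(z^le^{lp\xi})$. For $l\in\{j,j+1\}$, $1\le k\le N+j$ and a fixed $p^*\in I_L$, consider

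$$
\lambda_{l,k}=\frac{k!}{l^k}\,\sigma_l\otimes[p^*]\otimes\mu_{k,3N}.
$$

Since $k!/l^k\le(2\log N)^{N+j}\le(C\log N)^N$, its norm is at most $(C\log N)^N$.

The function $\int g_\nu^*\,d\lambda_{l,k}$ vanishes on the left half, because that half is free of $p_R$ and $\mu_{k,3N}$ has mass zero. On the right half, apply (9) and expand $e^{lp\xi}$ in $p$ to order $3N$. The result is $\operatorname{Re}(z^l\xi^k)$, with error at most

$$
(C\log N)^N\Big\{\frac1{N!}+\frac{l^{3N+1}}{(3N+1)!}\Big\}\le C^N(\log N)^{-2N}.
$$

*Step 4: cosine polynomials vanishing at both ends.* Let $G$ be a cosine polynomial of degree at most $N$, with $|G|\le C$ and $G(0)=G(\pi)=0$. Then $z^{-j}G$ is a real Laurent polynomial in $z$ with bounded coefficients and exponents of modulus at most $N+j$.

We have $z^2=1+2\xi z$ and $z^{-1}=z-2\xi$. By induction, each $z^l$, $l\in\mathbb Z$, equals $P_l(\xi)+zQ_l(\xi)$, for real polynomials of degree at most $|l|$ whose coefficients have total absolute size at most $3^{|l|}$. Consequently

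$$
G=\operatorname{Re}\{z^jP(\xi)+z^{j+1}Q(\xi)\},\qquad P(\xi)+zQ(\xi)=z^{-j}G,
$$

where $P,Q$ are real, have degree at most $N+j$, and have coefficients of total size at most $C^N$. Evaluation at $z=\pm1$ gives $P(0)\pm Q(0)=0$, so neither has a constant term.

A linear combination of the $\lambda_{l,k}$ thus produces $G$ on the right half and zero on the left, within the stated bounds. The roles of the halves can be exchanged.

*Step 5: the end values.* Choose bounded $b_0,b_1$ so that $H-b_0-b_1\cos\phi$ vanishes at $0$ and $\pi$, and apply Step 4 to each of its halves. For $l=0,1$, the measure $\sigma_l\otimes\mu_{0,N}\otimes\mu_{0,N}$ has norm at most $C^N$ and produces $\cos l\phi$ on both halves, with error $O(C^N/N!)$. Adding these terms completes the proof. ∎

**Lemma 3.** *Let $g_0=g_{\nu_0}$ and $a=a(g_0)$. For large $N$, there is a finitely supported signed measure $\lambda$ on $\mathcal V$, of mass zero and with $\|\lambda\|\le(C\log N)^N$, such that, uniformly on the circle,*

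$$
-g_0'-\int g_\nu\,d\lambda(\nu)=N^{-2}\Psi_a+O(N^{-3}).
$$

*Proof.* Up to a cosine polynomial of degree $N$,

$$
\Psi_a(\pm x)=\mp\{a^0_\pm E(x)-a^\pi_\mp E(\pi-x)\}.
$$

The function $H_0=-g_0'-N^{-2}\Psi_a$ is continuous and uniformly bounded. By (8), the cosine coefficients of its halves are $O(j^{-4})$ for $j>N+2$.

Truncate both series at $N+2$, which costs $O(N^{-3})$. Then restore the values at $0$ and $\pi$ by adding to each half a combination of $1$ and $\cos x$ of size $O(N^{-3})$. Lemma 2, with degree $N+2$ and after rescaling, gives $\lambda$ with the required norm and $\int g_\nu\,d\lambda=H_0+O(N^{-3})$.

By Lemma 1(ii), $\int H_0=0$, so $\lambda(\mathcal V)=O(N^{-3})$. Replace $\lambda$ by $\lambda-\lambda(\mathcal V)[\nu_0]$. ∎

## APPENDIX B. PROOFS OF THE THEORETICAL RESULTS

### B1 Proof of Proposition 1

Each half of $g_\nu$ is $f_c(x+pw(x))/C_\nu$, which is even and periodic. By compactness, these functions extend holomorphically to a common strip, with a common bound. This gives A1 with exponential tails.

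The map $x\mapsto x+pw(x)$ increases from $0$ to $\pi$, so $g_\nu$ is smallest at $\pi$. The ratios $\{g_\nu(0)-g_\nu(\pm x)\}/x^2$ extend to positive continuous functions on $\mathcal V\times[0,\pi]$. This gives A2 and proves (a).

In (b), the halves are entire. On the lines $|\operatorname{Im}x|=y$ they are bounded by $C\exp\{c\cosh(y+\sinh y)\}$. Shifting the contour to $y=\log\log j$ gives, for $j\ge16$,

$$
|G_{\pm,j}|\le C\exp\{-j\log\log j+C\sqrt j\log j\}\le C(\sqrt e/\log j)^j.
$$

Summing over $j>k\ge16$ proves (b). ∎

### B2 Proof of Theorem 1

Call a quantity *negligible* if it is $O_P(n^{-\gamma'})$ for some $\gamma'>0$. By B3, it remains negligible after multiplication by any power of $N$. In particular, $\rho_1$ and $\rho_2$ are negligible.

*Step 1: the pilots.* Let $\bar g=\mathbb E\{g(\cdot\mid\Delta)\mid\Delta\in\delta_0+hW\}$. It satisfies A1–A2, since these conditions are convex. Put $\omega_n=\omega(\bar g)$, a bounded nonrandom sequence.

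By C1(1), the responses in the window have density $\bar g(\cdot-m(\delta_0))+O(n^{-\gamma})$. Their number is of order $n_h$ with probability tending to one. The Dvoretzky–Kiefer–Wolfowitz inequality and the Lipschitz continuity of $\bar g$ give

$$
\|\tilde g-\bar g(\cdot-m(\delta_0))\|_\infty=O_P(n_h^{-1/4}+n^{-\gamma}).
$$

By A2, $\tilde m-m(\delta_0)$ is negligible. One-sided Taylor expansions of $\bar g$ at $0$ and $\pi$, where its derivative vanishes, then give $\hat\omega-\omega_n=o_P(1)$.

The ratio $\bar g(0)/\bar g(\pi)$ is a weighted average of $e^{\eta_2}$ over the window. Hence $\tilde\eta_2-\eta_2(\delta_0)$ is negligible under C1(2). It follows that, under C1($r$), the center of the ball defining $\hat\beta_r$ is at a negligible distance from $\beta_r$.

*Step 2: linearization.* Write $\mathbb P_nX=n_h^{-1}\sum_iL(v_i)X_i$. If $X$ is a nonrandom function of one observation, bounded by a power of $N$, then

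$$
\mathbb P_nX-\int\mathbb E(X\mid\Delta=\delta_v)L(v)g_\Delta(\delta_v)\,dv\quad\text{is negligible},\tag{10}
$$

by Chebyshev's inequality.

Let $F$ be $\chi$, $\chi(\cdot-\pi)$, or $\Psi_\omega$ with $\omega$ bounded. For fixed $C_1$ and $|t|,|t'|\le C_1N^{-5}$, Lemma 1(i) gives

$$
\begin{gathered}
|F'(\varepsilon_i+t)-F'(\varepsilon_i)|\le\Lambda_i,\\
|F(\varepsilon_i+t)-F(\varepsilon_i+t')-F'(\varepsilon_i)(t-t')|\le\Lambda_i|t-t'|,
\end{gathered}\tag{11}
$$

where

$$
\Lambda_i=CN^{-2}+CN^2\,\mathbb I\{\operatorname{dist}(\varepsilon_i,\{0,\pi\})\le C_1N^{-5}\}.
$$

The conditional densities are bounded, so $\mathbb P_n\Lambda=O_P(N^{-2})$.

*Step 3: expansion of $\hat\beta_1$.* Define

$$
\begin{aligned}
J_n(v)&=\sum_\theta q\big(\omega_n^\theta,a^\theta(g(\cdot\mid\delta_v))\big),& A_n&=\int Z_1Z_1^\top LJ_n\,g_\Delta(\delta_v)\,dv,\\
J_n^*(v)&=\sum_\theta g(\theta\mid\delta_v)\,q(\omega_n^\theta,\omega_n^\theta),& \Sigma_n&=\int Z_1Z_1^\top L^2J_n^*\,g_\Delta(\delta_v)\,dv.
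\end{aligned}
$$

By A1–A2, the entries of $a^0$ and $\omega^0_n$ are bounded below by a positive constant, and those of $a^\pi$ and $\omega_n^\pi$ are nonpositive. Thus $J_n$, $J^*_n$ and the eigenvalues of $A_n$ and $\Sigma_n$ lie between positive constants.

Let $S(b)=N\,\mathbb P_n\{Z_1\Psi_{\hat\omega}(\Phi-Z_1^\top b)\}$, and note that

$$
\Phi-Z_1^\top b=\varepsilon+R_1-Z_1^\top(b-\beta_1).
$$

The function $\Psi_\omega$ is linear in $\omega$. Applying (10) and Lemma 1(iii) to its four coordinate functions, and using $\hat\omega-\omega_n=o_P(1)$, gives

$$
\begin{aligned}
N\,\mathbb P_n\{Z_1Z_1^\top\Psi'_{\hat\omega}(\varepsilon)\}&=A_n+o_P(1),\\
N\,\mathbb P_n\{Z_1R_1\Psi'_{\hat\omega}(\varepsilon)\}&=B_n+o_P(\rho_1),
\end{aligned}
$$

where $B_n=\int Z_1R_1LJ_n\,g_\Delta(\delta_v)\,dv=O(\sup_W|R_1|)$.

For nonrandom bounded $\omega$, Lemma 1(ii) and (iv) show that $N\,\mathbb P_n\{Z_1\Psi_\omega(\varepsilon)\}$ has mean $O(N\tau_N)=o(\rho_1)$ and covariance $O(\rho_1^2)$. By linearity again, replacing $\hat\omega$ by $\omega_n$ in this average costs $o_P(\rho_1)$. Together with (11), this yields

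$$
S(\beta_1)=X_n+B_n+o_P(\rho_1),\qquad X_n=N\,\mathbb P_n\{Z_1\Psi_{\omega_n}(\varepsilon)\}=O_P(\rho_1).
$$

It also yields, uniformly over $b,b'$ within $2N^{-5}$ of $\beta_1$,

$$
|S(b)-S(b')+A_n(b-b')|=o_P(1)\,|b-b'|.
$$

With probability tending to one, $b\mapsto b+A_n^{-1}S(b)$ is therefore a contraction of this ball into itself. Its unique fixed point is within $O_P(\rho_1)$ of $\beta_1$. By Step 1 it is the unique solution specified in (4), and

$$
\hat\beta_1-\beta_1=A_n^{-1}(X_n+B_n)+o_P(\rho_1).\tag{12}
$$

*Step 4: parts (a) and (b).* The rate in (a) follows from (12). The vector $X_n/\rho_1$ is a sum of independent terms bounded by $C(N/n_h)^{1/2}\to0$. Its mean tends to zero, and its covariance is $\Sigma_n+o(1)$ by Lemma 1(iv). Lindeberg's theorem gives

$$
\Sigma_n^{-1/2}X_n/\rho_1\xrightarrow{D}\mathcal N(0,I).
$$

The first inequality in (11) gives $N\hat A/n_h=A_n+o_P(1)$. The function $\Psi_{\hat\omega}^2$ has Lipschitz constant $O_P(N^3)$, and $\max_{v_i\in W}|\hat\varepsilon_i-\varepsilon_i|$ is negligible. So (10) and Lemma 1(iv), applied to the coefficients of this quadratic form in $\hat\omega$, give $\hat\Sigma/(Nn_h)=\Sigma_n+o_P(1)$. Hence

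$$
\hat V/\rho_1^2=A_n^{-1}\Sigma_nA_n^{-1}+o_P(1).
$$

If $\sup_W|R_1|=o(\rho_1)$, then $B_n=o(\rho_1)$, and (a) follows.

On the class defined by A1, the maps $g\mapsto g(\theta)$ and $g\mapsto a^\theta(g)$ are $L^1$-continuous. Indeed, each cosine coefficient is continuous, and the series $\sum_j j^2|G_{\pm,j}|$ converge uniformly. Under C2, therefore, $\omega_n\to\omega(g_0)$, and $J_n,J_n^*\to\mathcal J(g_0)$ boundedly in measure on $W$. Since $\int Z_1R_1L=0$, we get $B_n=o(\rho_1)$. Also $A_n^{-1}\Sigma_nA_n^{-1}\to\Gamma_{11}/\mathcal J(g_0)$. This proves (b).

*Step 5: part (c).* Let $S_2(b)$ be the left side of (5) divided by $n_h$. Its Jacobian is

$$
-\mathbb P_n\{Z_2Z_2^\top e^{Z_2^\top b}\chi(\hat\varepsilon-\pi)\}.
$$

Uniformly for $|b-\beta_2|\le2N^{-5}$, Lemma 1(i) allows us to replace $Z_2^\top b$ by $\eta_2(\Delta)$ and $\hat\varepsilon$ by $\varepsilon$, at a cost $o_P(1)$. By (10), Lemma 1(ii) and C2, the Jacobian is then $-g_\Delta(\delta_0)g_0(0)U_2+o_P(1)$.

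Next, $\hat\varepsilon-\varepsilon=R_1-Z_1^\top(\hat\beta_1-\beta_1)$. By (10), (11) and the second statement of Lemma 1(iii), replacing $\hat\varepsilon$ by $\varepsilon$ in $S_2(\beta_2)$ costs $O_P(N^{-2}\rho_1)=o_P(\rho_2)$. Replacing $Z_2^\top\beta_2$ by $\eta_2(\Delta)$ leaves the additional term

$$
\mathbb P_n\{Z_2e^{\eta_2}(1-e^{-R_2})\chi(\varepsilon-\pi)\}
=\int Z_2R_2L\,g(0\mid\delta_v)g_\Delta(\delta_v)\,dv+o_P(\rho_2).
$$

This is $o_P(\rho_2)$, by C2 and $\int Z_2R_2L=0$.

Put $\Xi=\chi(\varepsilon)-e^{\eta_2(\Delta)}\chi(\varepsilon-\pi)$. Its conditional mean is $O(\tau_N)=o(\rho_2)$ and its conditional variance is $O(N)$. The contraction argument of Step 3 gives

$$
\hat\beta_2-\beta_2=\{g_\Delta(\delta_0)g_0(0)U_2\}^{-1}\mathbb P_n(Z_2\Xi)+o_P(\rho_2).\tag{13}
$$

By Lemma 1(iv) and C2, boundedly in measure on $W$,

$$
\begin{aligned}
N^{-1}\mathbb E(\Xi^2\mid\Delta=\delta_v)&\to g_0(0)^2\,\Omega_{22},\\
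N^{-1}\mathbb E\{\Xi\,\Psi_{\omega_n}(\varepsilon)\mid\Delta=\delta_v\}&\to g_0(0)\,\mathcal J(g_0)\,\Omega_{12}.
\end{aligned}
$$

Lindeberg's theorem, applied jointly to (12) and (13), proves (c). ∎

### B3 Proof of Theorem 2

Every sequence of elements of $\mathcal U_n(M)$ satisfies C1(1) and C2 with $g_0=g_{\nu_0}$. The statement about $\hat\beta_1$ thus follows from Proposition 1 and Theorem 1(b).

For the lower bound we use the local asymptotic minimax theorem (van der Vaart & Wellner, 1996, Theorem 3.11.5) in the following form. Suppose that, under $P_{n,0}$ and for every Euclidean parameter $t$,

$$
\log\frac{dP_{n,t}}{dP_{n,0}}=t^\top T_n-\tfrac12t^\top\mathcal Kt+o_P(1),\qquad T_n\xrightarrow{D}\mathcal N(0,\mathcal K),\tag{14}
$$

with $\mathcal K$ positive definite. Then, for any matrix $Q$ and any statistics $Y_n$,

$$
\sup_{\mathcal T\text{ finite}}\liminf_n\max_{t\in\mathcal T}\mathbb E_t\,\ell(Y_n-Qt)\ge\int\ell\,d\mathcal N(0,Q\mathcal K^{-1}Q^\top).\tag{15}
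$$

*Step 1: a family of mixtures.* Let $C$ be the constant in Lemma 3, and let $K$ be the largest integer with $\rho_1(C\log K)^K\le K^{-4}$. Then $K\log\log K\sim\log(1/\rho_1)\sim\frac12\log n_h$. Hence $K\sim N$, by (6).

Take $\lambda$ and $\Psi=\Psi_{a(g_0)}$ from Lemma 3, with cut-off $K$ in place of $N$. For real $u=O(\rho_1)$ and large $n$, we have $|u|\,\|\lambda\|\le K^{-3}$. So

$$
\Pi_u=(1-K^{-3})[\nu_0]+K^{-3}\frac{|\lambda|}{\|\lambda\|}-u\lambda
$$

is a probability measure on $\mathcal V$, and $\|\Pi_u-[\nu_0]\|\le3K^{-3}$.

Let $F_u(\phi)=\int g_\nu(\phi-u)\,d\Pi_u(\nu)$. The functions $g_\nu$ and $g_\nu'$ are uniformly Lipschitz. Therefore $F_0=g_0+O(K^{-3})$ and, uniformly in $\phi$,

$$
\begin{aligned}
F_u-F_0&=\int\{g_\nu(\cdot-u)-g_\nu\}\,d\Pi_u-u\int g_\nu\,d\lambda\\
&=u\Big\{-g_0'-\int g_\nu\,d\lambda+O(K^{-3})\Big\}
=u\{K^{-2}\Psi+O(K^{-3})\}.
\end{aligned}\tag{16}
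$$

*Step 2: local asymptotic normality.* Let $\zeta$ be a vector of linearly independent smooth functions supported in $W$, and put $u_t(\delta)=\rho_1t^\top\zeta((\delta-\delta_0)/h)$. Let $P_{n,t}$ be the law of an i.i.d. sample in which $\Phi-m_0(\Delta)$ has conditional density $F_{u_t(\Delta)}$ inside the window and $g_0$ outside it. Define

$$
T_n=\rho_1K^{-2}\sum_i\zeta(v_i)\,(\Psi/F_0)(\Phi_i-m_0(\Delta_i)).
$$

Under $P_{n,0}$ its terms are centered, since $\int\Psi=0$, and they are uniformly $o(1)$. By Lemma 1(iv), $\int\Psi^2/F_0\sim K\mathcal J(g_0)$. Since $n_h\rho_1^2K^{-3}\to1$,

$$
T_n\xrightarrow{D}\mathcal N(0,\mathcal K),\qquad \mathcal K=g_\Delta(\delta_0)\,\mathcal J(g_0)\int\zeta\zeta^\top.
$$

Let $1+y_i$ be the likelihood ratio of the $i$th observation. The $y_i$ are centered and uniformly $o(1)$. By (16), the variance of $\sum_iy_i-t^\top T_n$ is $O(n_h\rho_1^2K^{-6})=o(1)$. Thus $\sum_i\mathbb Ey_i^2\to t^\top\mathcal Kt$, and Chebyshev's inequality gives the same limit in probability for $\sum_iy_i^2$. Expanding $\sum_i\log(1+y_i)$ proves (14).

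*Step 3: return to shape functions.* We use fine random step functions, a device familiar from Robins and Ritov (1997). Fix $t$ and a large $n$, and let $m_t=m_0+u_t$. Partition the window into congruent cubes. On each cube, give $\nu$ a constant value drawn independently from $\Pi_{u_t(\delta)}$, with $\delta$ the center of the cube. Put $\nu=\nu_0$ outside the window, and generate the sample from (2) with $(m_t,\nu)$.

Let the mesh tend to zero. The probability that two covariates share a cube tends to zero, and $\delta\mapsto\Pi_{u_t(\delta)}$ is continuous in total variation. So the law of the sample, averaged over $\nu$, tends to $P_{n,t}$ in total variation.

The Lebesgue measure of $\{\nu\ne\nu_0\}$ has expectation at most $2^{d+1}h^dK^{-3}<h^d/(2N)$, and its variance tends to zero. Hence $(m_t,\nu)\in\mathcal U_n(M)$ with probability tending to one, provided $M$ exceeds the Hölder norm of $t^\top\zeta$.

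The loss is bounded, and $\beta_1$ does not depend on $\nu$. The supremum of the risk over $\mathcal U_n(M)$ is therefore at least the risk under $P_{n,t}$ for the target $\beta_1(m_t)$.

*Step 4: the constant.* We have $\beta_1(m_t)=\beta_1(m_0)+\rho_1Qt$, with $Q=U_1^{-1}\int Z_1L\,\zeta^\top$. Apply (15) to $Y_n=\{\tilde\beta-\beta_1(m_0)\}/\rho_1$. By Step 3, the left side of the inequality in Theorem 2 is at least $\int\ell\,d\mathcal N(0,Q\mathcal K^{-1}Q^\top)$.

Now let $\zeta\to Z_1L$ in $L^2(W)$. Then $Q\mathcal K^{-1}Q^\top\to\Gamma_{11}/\mathcal J(g_0)$. Since $\ell$ is bounded and continuous, the bound follows. ∎

### B4 Proof of Corollary 1

For $h=r_n^{1/s}$, Condition B2 holds, and (6) gives

$$
N_*\sim\frac{s}{2s+d}\cdot\frac{\log n}{\log\log\log n},\qquad \rho_1\asymp h^s=r_n.
$$

Every sequence in $\mathcal H(s,B)$ satisfies C1(1), and the first entry of $\beta_1$ is $m(\delta_0)+O(h^s)$. Theorem 1(a) gives the upper bound.

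For the lower bound, use the preceding proof with $m_0=0$ and a scalar $\zeta$ with $\zeta(0)=1$. Since $\rho_1\asymp h^s$, a sufficiently small fixed $t>0$ keeps $m_t$ in the Hölder ball for all large $n$. By (14), the sum of the two error probabilities of any test between $P_{n,0}$ and $P_{n,t}$ is bounded away from zero.

The two values of $m(\delta_0)$ are $t\rho_1$ apart. Under one of the two laws, any estimator therefore errs by more than $t\rho_1/3$ with probability bounded away from zero. Step 3 of the preceding proof transfers this bound to the supremum over $\mathcal H(s,B)$. ∎
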